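\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\code}{\mathrm{code}}

\begin{document}

\title{Offline green bin packing: the approximation threshold\\ and the time needed to reach it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the $\frac32$-approximation of Gong and Mumey for {\em green bin packing} (GBP) can be improved.
In GBP, a unit bin with load $x$ costs $1+\beta\max\{0,x-G\}$.
For all fixed rational $\beta$ and $G$, and assuming P$\ne$NP, the approximation threshold is exactly $\rho=1+\frac1{2(1+\beta(1-G))}$.
This answers a question of Gong and Mumey.
We also find the threshold when item sizes are bounded by a fixed $\lambda\in[\frac12,1]$.
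When $\beta$ and $G\le\frac12$ are in the input and the product $\beta G$ is a positive constant, the complexity jumps at $\beta G=1$.
If $\beta G\le1$, then ratio $\rho$ is achievable in polynomial time.
If $\beta G>1$, then it is achievable in time $2^{O(\beta\log^2\beta)}$ times a polynomial,
and the Exponential Time Hypothesis rules out the exponent $O(\beta^{1-\delta})$ for every $\delta>0$.
\end{abstract}

\section{Introduction}

The {\em bin packing} (BP) problem~\cite{GJ79} asks for the fewest unit bins that hold $n$ items of sizes $s_1,\ldots,s_n\in(0,1]$.
Bibbens et al.~\cite{BSS25} introduced {\em green bin packing} (GBP) to model servers with a limited supply of clean energy.
Given $G\in[0,1]$ and $\beta\ge0$, a bin with load $x\le1$ consumes energy $f(x)=\beta(x-G)^+$, where $y^+=\max\{0,y\}$.
The {\em cost} of the bin is $1+f(x)$, and the goal is a packing of minimum total cost.
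Throughout, we write
\[
h=1+\beta(1-G)\qquad\mbox{and}\qquad \rho=1+\frac1{2h}.
\]
Thus $h$ is the cost of a full bin.
All approximation ratios in this paper are absolute.

\subsection{Approximation ratios for BP and GBP}

For BP, First Fit Decreasing (FFD) has ratio $\frac32$~\cite{Sim94}, which is optimal unless P$=$NP~\cite{GJ79},
and there is an asymptotic approximation scheme (APTAS)~\cite{FL81}.
For GBP with fixed $\beta$ and $G$, Bibbens et al.~\cite{BSS25} gave an APTAS and proved that every ratio below $\rho$ is NP-hard to achieve.
They also observed that good packings look different for $\beta G\le1$ and $\beta G>1$, and designed online algorithms accordingly.

Gong and Mumey~\cite{GM26} made $\beta$ and $G$ part of the input.
They obtained an APTAS and a $\frac32$-approximation, both for GBP and for a variant with an energy budget.
For that variant, $\frac32$ is optimal at every $\beta$ and $G$, since a large budget gives back BP.
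For GBP, the bounds $\rho$ and $\frac32$ meet only if $\beta=0$ or $G=1$.
Gong and Mumey asked whether $\rho$ is tight for any other parameters.

\subsection{Lower bounds on running times}

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$~\cite{IPZ01}.
Consider deciding whether $n$ positive integers fit into $k$ bins of capacity $T$.
Under ETH, Chen, Jansen and Zhang~\cite{CJZ14} excluded time $2^{O(T^{1-\delta})}n^{O(1)}$ for every $\delta>0$.
For a fixed number $k$ of bins, Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW26} excluded time $2^{o(n)}T^{o(k)}$ under ETH.
Under the Strong ETH (SETH), Subset Sum with target $T$ has no algorithm with time $2^{o(n)}T^{1-\delta}$ for any $\delta>0$~\cite{ABHS19}.
Chen, Tao and Verschae~\cite{CTV21} gave a reduction for load balancing in which a constant fraction of the machines must miss their target load.
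Section~6.2 follows their approach.

\subsection{Our contributions}

We first settle the problem for fixed rational $\beta$ and $G$.
If item sizes are at most a fixed rational $\lambda\in[\frac12,1]$ and P$\ne$NP, then the infimum of the ratios achievable in polynomial time is
\begin{equation}\label{eq:threshold}
\rho_\lambda=1+\frac{(1-\beta g)^+}{2h},\qquad\mbox{where } g=\min\{G,\,1-G,\,2(1-\lambda)\}
\end{equation}
(Theorem~\ref{thm:threshold}).
Since $\rho_1=\rho$, the bound of~\cite{BSS25} is tight for all $\beta$ and $G$.
For $\lambda=1$ the infimum is attained, except when $G=0<\beta$.

We then turn to the model of~\cite{GM26}, where the parameters are in the input.
Our main lower bound concerns instances with $G\le\frac12$ and $\beta G=a$, for a constant $a>0$ (Theorem~\ref{thm:transition}).
For $a\le1$, ratio $\rho$ is achievable in polynomial time, however large $\beta$ is.
For every $a>1$, ETH excludes time $2^{O(\beta^{1-\delta})}|I|^{O(1)}$ for all $\delta>0$, where $|I|$ is the input length,
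while time $2^{O(\beta\log^2\beta)}|I|^{O(1)}$ suffices.

Finally, let $G\in(0,1)$ be fixed and $\beta$ be in the input (Theorem~\ref{thm:constant}).
No constant ratio below $\frac32$ is achievable in polynomial time unless P$=$NP, even for large $\beta$.
A constant ratio $1+\epsilon\in[\rho,\frac32]$ is achievable in time $(1+\beta)^{\lceil1/\epsilon\rceil-2}|I|^{O(1)}$,
and under ETH the exponent cannot be $o(1/\epsilon)$.

Section~2 sets up notation, and Sections~3 and~4 contain the algorithms.
Section~5 determines the threshold, Section~6 proves the lower bounds on running time, and Section~7 lists open problems.

\section{Preliminaries}

All input numbers are rational and written in binary.
Let $S$ be the total size of the items and $\OPT$ the minimum cost.
Among the optimal packings without empty bins, we fix one with the most bins and call it $\sigma^*$.
In Sections~2--5, $k\le n$ is its number of bins.
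Our algorithms try all values of $k$ and return the cheapest feasible packing found.
Any two bins produced by First Fit have total load above $1$.
Hence, if First Fit uses $b\ge2$ bins, then the total size exceeds $b/2$.

\begin{definition}
The {\em $\delta$-glued instance} is obtained by greedily merging the items smaller than $\delta$ into {\em blocks} with sizes in $[\delta,2\delta)$, and at most one {\em short} block of size below $\delta$.
\end{definition}

The following fact is standard; see, for example,~\cite{AAWY98} for the technique.

\begin{lemma}\label{lem:glue}
In a packing with $b$ bins, the items smaller than $\delta$ in each bin can be replaced by blocks of no greater total size, so that the unused blocks have total size at most $2\delta b$.
\end{lemma}
\begin{proof}
Remove these items, and insert blocks while some bin can take one without exceeding its old load.
If a block is left, then every bin is within $2\delta$ of its old load.
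The unused size equals the total loss of load.
\end{proof}

The next definition is a bin-by-bin form of the way Gong and Mumey~\cite{GM26} account for the energy of rounded large items.

\begin{definition}
The {\em reduced cost} of a bin with item set $C$ and load $x$ is $1+f(x)-\sum_{i\in C}f(s_i)$.
\end{definition}

The cost of a packing equals its reduced cost plus $F=\sum_{i=1}^nf(s_i)$.
By convexity, $f(x)-f(x-t)\ge f(s)-f(s-t)$ for $0\le t\le s\le x$.
So {\em shrinking or deleting an item never increases the reduced cost of its bin}.

\begin{definition}\label{def:share}
For $G>0$, the {\em share} of an item of size $s$ is $\min\{1,s/G\}$, and the share of a set is the sum of the shares of its items.
Let $W=3$ if $\beta G\ge1$, and $W=1/G$ otherwise.
\end{definition}

A set of share at most $1$ is a single item or has size at most $G$. It therefore forms a bin of reduced cost $1$.

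\begin{lemma}\label{lem:share}
If $G>0$, then every bin of $\sigma^*$ has share at most $W$.
\end{lemma}
\begin{proof}
The bound $1/G$ is immediate, so let $\beta G\ge1$.
A bin of share at least $3$ splits greedily into two parts of share at least $1$, each of which has load at least $G$.
Separating them changes the cost by $1-\beta G\le0$ and adds a bin, contrary to the choice of $\sigma^*$.
\end{proof}

\section{A $\rho$-approximation for GBP when $0<G<1$}

In this section $\beta>0$ and $0<G<1$.
Ratio $\rho$ allows one extra bin exactly when $\OPT\ge2h$.
We first give an algorithm that spends extra bins, and then treat the instances that cannot afford one.

\subsection{Handling instances with a large optimum}

We combine linear grouping~\cite{FL81} with geometric size classes~\cite{KK82}.
We also use a result of Eisenbrand and Weismantel~\cite{EW20}:
an integer program $\min\{c^{\top}x: Ax=r,\ x\ge0\}$ with $q$ rows, and integer entries of $A$ bounded by $\alpha$ in absolute value, is solvable in $(q\alpha)^{O(q)}\|r\|_\infty^2$ arithmetic operations.

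\begin{lemma}\label{lem:many}
For every integer $K\ge2$, a packing of cost at most $\OPT+\lceil k/K\rceil$ can be found in time $2^{O(WK\log^2(WK))}|I|^{O(1)}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:share}, we need only try values of $k$ for which the total share is at most $Wk$.
Glue with $\delta=\frac G{8K}$.
Blocks are smaller than $G$, so gluing changes neither $F$ nor the total share.
Put $J=\lfloor\log_2(8K)\rfloor+1$ and $t=\frac k{4KJ}$.
Leave the short block unchanged, and divide the other items into classes $j=0,\ldots,J-1$, where class $j$ has shares in $(2^{-j-1},2^{-j}]$.
Sort class $j$ by non-increasing size and cut it into consecutive groups of $m_j=\lfloor2^jt\rfloor+1$ items, the last possibly smaller.
Round each size up to the largest in its group.
A complete group has share at least $t/2$ before rounding.
Hence the number of distinct sizes is
\[
q\le 2Wk/t+J+1=O(WK\log K).
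\]

We show that the rounded instance has a good packing.
Apply Lemma~\ref{lem:glue} to $\sigma^*$ and put the unused blocks in a pile, whose share is at most $\frac k{4K}$.
For $i\ge m_j$, the $i$-th rounded item of class $j$ is no larger than the $(i-m_j+1)$-th unrounded one.
Let it take the place of that item, in a bin or in the pile, and delete the unrounded items that are not replaced.
No bin gains load, share or reduced cost.
Now add the first $m_j-1$ rounded items of each class to the pile.
Its share becomes at most $\frac k{4K}+Jt=\frac k{2K}$.
First Fit, applied to shares, packs the pile into at most $\lceil k/K\rceil$ bins of share at most $1$.
So the rounded instance has a packing of reduced cost at most $\OPT-F+\lceil k/K\rceil$ in which every bin has share at most $W$.

Such a bin holds at most $8WK+1$ items, so there are at most $(q+1)^{8WK+1}$ bin types.
We minimize the reduced cost by an integer program with one variable per type and one equation per size.
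By~\cite{EW20}, this takes the stated time.
Restoring the original sizes and splitting the blocks does not increase the reduced cost.
Adding $F$ gives the bound.
\end{proof}

\subsection{Handling instances with a small optimum}

Rounding may overfill a nearly full bin.
If there is only one such bin, then we can protect it in the usual trimmed dynamic program~\cite{Sah76}.

\begin{lemma}\label{lem:few}
Let $0<\theta<1$ and $k\ge2$. Suppose that at most one bin of $\sigma^*$ has load above $1-\theta$.
Then a packing of cost at most $\OPT+\beta\theta k$ can be found in time $(2\nu/\theta+1)^{k-1}$ times a polynomial, where $\nu=\min\{n,\,4k^2/\theta+1\}$.
\end{lemma}
\begin{proof}
Let bin $1$ be a fullest bin of $\sigma^*$.
Glue with $\delta=\frac\theta{4k}$.
Since $S\le k$, the glued instance has $n'\le\nu$ items.
Apply Lemma~\ref{lem:glue} to $\sigma^*$ and put the unused blocks, of total size at most $\theta/2$, into bin $2$.
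Call this packing $\sigma'$.

Process the glued items in any order, keeping a list of feasible partial assignments to $k$ bins.
In each step, extend every listed assignment in all feasible ways.
Classify the results by the loads of bins $2,\ldots,k$, using a grid of side $\frac\theta{2n'}$.
From each cell, keep one assignment that minimizes the load of bin $1$.

Compare the list after $i$ steps with the restriction of $\sigma'$ to the first $i$ items.
By induction, some listed assignment has no more load in bin $1$, and at most $\frac{i\theta}{2n'}$ more in every other bin.
Indeed, extending this assignment as in $\sigma'$ is feasible, because bins $2,\ldots,k$ of $\sigma'$ have load at most $1-\theta/2$.
Passing to the representative of its cell adds at most $\frac\theta{2n'}$ to each of those bins and nothing to bin $1$.
At the end, every load is at most $\theta$ above that in $\sigma^*$.
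\end{proof}

With two nearly full bins, we may have to open a third.
The next lemma shows that the third bin then saves enough energy to keep the ratio at $\rho$.
Put $\gamma=\min\{\frac1{4\beta},\frac{1-G}2\}$.

\begin{lemma}\label{lem:two}
If $k=2$ and both loads in $\sigma^*$ exceed $1-\gamma$, then a packing of cost at most $\rho\cdot\OPT$ can be found in time $2^{2W}|I|^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\Delta=2-S$. Then $0\le\Delta<1-G$, $\beta\Delta<\frac12$ and $\OPT=2h-\beta\Delta$. Therefore
\begin{equation}\label{eq:allow}
\rho\cdot\OPT=\OPT+1-\frac{\beta\Delta}{2h}.
\end{equation}
At most $2W$ items are larger than $G$, and we guess their bins in $\sigma^*$.
Insert each other item into one of the two bins if it fits, and otherwise set it aside.
If nothing is set aside, then the cost is at most $2h=\OPT+\beta\Delta$, which is below~(\ref{eq:allow}).

Otherwise, let $r$ be the total size set aside and let $y_1,y_2$ be the final free spaces.
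Then $y_1+y_2=\Delta+r$, and every item set aside is larger than $\max\{y_1,y_2\}\ge r/2$.
So there is exactly one such item, and $r\le G$.
Moreover, $y_1,y_2<r$ implies $y_1,y_2>\Delta$.
With this item in a third bin, the cost is at most $2(h-\beta\Delta)+1=\OPT+1-\beta\Delta$, which is at most~(\ref{eq:allow}).
\end{proof}

\subsection{The complete algorithm}

\begin{theorem}\label{thm:alg}
Let $\beta>0$, $0<G<1$ and $\frac1{2h}\le\epsilon\le\frac12$, and put $R=2+\beta+\frac1{1-G}$.
A packing of cost at most $(1+\epsilon)\OPT$ can be found in time
\[
\left(2^{O((W/\epsilon)\log^2(W/\epsilon))}+R^{O(1/\epsilon)}\right)|I|^{O(1)}.
\]
For fixed $G$ and $\epsilon$, the time is $(1+\beta)^{\lceil1/\epsilon\rceil-2}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
We run all the procedures below and keep the best packing.
If $\OPT\ge1/\epsilon$, then Lemma~\ref{lem:many} with $K=\lceil2/\epsilon\rceil$ suffices, since $\lceil k/K\rceil\le\max\{1,2k/K\}\le\epsilon\,\OPT$.

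Now let $\OPT<1/\epsilon\le2h$, so that $k\le\lceil1/\epsilon\rceil-1$.
If $k=1$, then we use a single bin.
A bin with load above $1-\gamma$ costs more than $h-\frac14$.
If $\sigma^*$ has two such bins, then it has no third bin, and Lemma~\ref{lem:two} applies.
Otherwise, Lemma~\ref{lem:few} with $\theta=\min\{\gamma,\epsilon/\beta\}$ gives cost at most $\OPT+\epsilon k\le(1+\epsilon)\OPT$.

We have $1/\theta=O(R/\epsilon)$ and $1/\epsilon\le2R$.
The first time bound now follows from $\nu\le4k^2/\theta+1$, and the second from $\nu\le n$.
\end{proof}

\section{A faster algorithm for GBP when $\beta G\le1$ and $G\le\frac12$}

In this range the exponential dependence on $\beta$ can be avoided.
Write $a=\beta G\le1$.
Merging two bins that fit together never increases the cost.
A packing with $b$ bins and loads $x_1,\ldots,x_b$ costs
\begin{equation}\label{eq:identity}
\beta S+(1-a)b+\beta\sum_{j=1}^b(G-x_j)^+.
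\end{equation}
Let $b_0$ be the fewest bins that hold the items.
Then
\begin{equation}\label{eq:lower}
\OPT\ge\Lambda:=\beta S+(1-a)b_0\ge hS,
\end{equation}
where the bound $hS$ is also in~\cite{BSS25}.
So an additive error of $S/2$ is enough for ratio $\rho$.
We use the fact that FFD opens at most $\frac{11}9b_0+\frac69$ bins~\cite{DLHT13}.

\begin{theorem}\label{thm:cheap}
Let $\beta G\le1$, $0\le G\le\frac12$ and $0<\eta\le\frac12$.
Ratio $1+\frac1{(2-\eta)h}$ is achievable in time $2^{O(1/\eta)}|I|^{O(1)}$.
If $\eta\le2hG$, then the same algorithm has ratio $\rho$.
\end{theorem}
\begin{proof}
If $S\le1$, then one bin is optimal.
Otherwise run FFD, and let it use $b=b_0+e$ bins.
At most one has load below $G$.
By~(\ref{eq:identity}), the cost is at most $\Lambda+(1-a)e+a\le\Lambda+\max\{1,e\}$.
If $e\ge2$, then $b_0\ge(9e-6)/2\ge3e$, so $S>b/2\ge2e$.
Hence the error of FFD is at most $S/2$ whenever $S\ge2$.

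Now let $1<S<2$ and $\Delta=2-S$, so that $b\in\{2,3\}$.
If $b=3$, then adding $x_1+x_3>1$ and $x_2+x_3>1$ gives $x_3>\Delta$, and likewise for the other bins.
The last term of~(\ref{eq:identity}) is then at most $(a-\beta\Delta)^+$.

We also compute a balanced partition into two sides, ignoring capacity.
Try all partitions of the items larger than $\eta$, and add each other item to the currently lighter side.
Keep the most balanced result, with loads $x\le y$.
If $y-x>\eta$, then no partition is more balanced.
To see this, take the trial that agrees with a most balanced partition on the items larger than $\eta$.
Its final difference exceeds $\eta$, so its heavier side received no other item.

{\em Case 1: $y\le1$.}
The two sides form a packing of cost $\Lambda+\beta(G-x)^+$, which is optimal if $x\ge G$.
If $y-x\le\eta$, then $x\ge\frac14\ge G/2$, and the error is at most $a/2<S/2$.
Otherwise the partition is most balanced, and $x<G$ gives $S<\frac32$.
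Every packing with three or more bins then has two that can be merged.
So some optimal packing has two bins, and ours is optimal by the convexity of $f$.

{\em Case 2: $y>1$ and $y-x>\eta$.}
Here $b_0=b=3$.
As $\beta\ge2a$, the error of FFD is at most $(a-\beta\Delta)^+\le(1-2\Delta)^+\le S/2$.

{\em Case 3: $y>1$ and $y-x\le\eta$.}
Here $\Delta<y-x\le\eta$.
If $b=2$, then both FFD loads are at least $1-\Delta\ge G$, and FFD is optimal.
If $b=3$, put $\Lambda'=\beta S+2(1-a)=2h-\beta\Delta\le\OPT$.
The cost of FFD is at most
\[
\Lambda'+(1-a)+(a-\beta\Delta)^+=\Lambda'+1-\beta\min\{G,\Delta\}.
\]
This is at most $\OPT+1$, and $\OPT\ge(2-\eta)h$ by~(\ref{eq:lower}).
If $\eta\le2hG$, then $\min\{G,\Delta\}\ge\frac\Delta{2h}$, and the cost is at most $\Lambda'+1-\frac{\beta\Delta}{2h}=\rho\Lambda'$.
\end{proof}

\section{The threshold for GBP when $\beta$ and $G$ are fixed}

In this section $\beta$, $G$ and $\lambda\in[\frac12,1]$ are fixed, and every item has size at most $\lambda$.
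Recall $g$ and $\rho_\lambda$ from~(\ref{eq:threshold}).
The two lemmas below identify $\beta g$ as the energy that a third bin is guaranteed to save on two full bins.
For $\lambda=1$, the first lemma is the bound of~\cite{BSS25}.

\begin{lemma}\label{lem:hard}
If $\beta g<1$, then every ratio below $\rho_\lambda$ is NP-hard to achieve.
\end{lemma}
\begin{proof}
We reduce from Partition. Fix a rational $\delta\in(0,\frac18)$.
If $g=\min\{G,1-G\}$, take four items of size $\frac12-\delta$, together with the Partition numbers scaled to total $4\delta$.
Otherwise $g=2(1-\lambda)<\frac12$.
In that case take two items of size $\lambda-\delta$, together with the Partition numbers scaled to total $2(1-\lambda+\delta)$.
In both cases the sizes are at most $\lambda$, $S=2$, and two bins suffice exactly for yes-instances.
A yes-instance therefore has $\OPT\le2h$.

We claim that every packing with $b\ge3$ bins costs at least $2h+1-\beta g-2\beta\delta$.
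\begin{itemize}
\item If $g=G$, then the cost is at least $b+\beta(2-bG)=2h+(b-2)(1-\beta g)$.
\item If $g=1-G$, then $2h+1-\beta g=3+\beta g<4$, so we may assume $b=3$.
Two items of size $\frac12-\delta$ share a bin, which consumes energy at least $\beta g-2\beta\delta$.
\item In the remaining case, the two items of size $\lambda-\delta$ give cost at least $3+2\beta(\lambda-\delta-G)$, which is the claimed value.
\end{itemize}
Since $\delta$ can be arbitrarily small, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:gain}
If $\lambda<1$, then the items of two full bins can be packed into three bins of total cost at most $2h+1-\beta g$.
\end{lemma}
\begin{proof}
Each bin $j\in\{1,2\}$ has a subset whose size $p_j$ satisfies $\min\{\frac13,1-\lambda\}\le p_j\le\frac12$.
If some item exceeds $\frac23$, take all the others.
Otherwise, adding items in non-increasing order reaches a size in $[\frac13,\frac23]$, and we take that set or its complement.

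Moving the subset of bin $j$ to a new bin saves energy
\[
\beta\big(\min\{p_j,G\}+\min\{1-p_j,G\}-G\big)=\beta\min\{p_j,G,1-G\}.
\]
This suffices if some $p_j\ge g$.
Otherwise, move both subsets to one new bin.
Since $p_j<1-G$, both old bins keep load at least $G$.
The saving is $\beta\min\{p_1+p_2,G\}\ge\beta\min\{\frac23,2(1-\lambda),G\}\ge\beta g$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Assume P$\ne$NP, and fix rationals $\beta\ge0$, $G\in[0,1]$ and $\lambda\in[\frac12,1]$.
\begin{itemize}
\item[1.] For items of size at most $\lambda$, the infimum of the ratios achievable in polynomial time is $\rho_\lambda$.
In particular, there is a polynomial time approximation scheme if and only if $\beta g\ge1$.
\item[2.] For $\lambda=1$, ratio $\rho$ itself is achievable in polynomial time if and only if $G>0$ or $\beta=0$.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with the second statement.
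If $\beta=0$ or $G=1$, then $\rho=\frac32$ and FFD suffices.
If $\beta>0$ and $0<G<1$, use Theorem~\ref{thm:alg} with $\epsilon=\frac1{2h}$.
If $G=0<\beta$, take Partition integers with sum $2B$, each at most $B$, and divide them by $B+\frac12$.
A yes-instance has cost $2+\beta S$, and a no-instance has cost at least $3+\beta S$.
As $S<2$, the quotient exceeds $\rho$.

For the first statement, the lower bound is Lemma~\ref{lem:hard}.
If $\beta g=0$, then $\rho_\lambda=\rho$, and the upper bound follows from the second statement or, for $G=0$, from Theorem~\ref{thm:cheap}.
So assume $\beta>0$, $0<G<1$ and $\lambda<1$.
Fix a small $\xi>0$, and put $K=\lceil2/\xi\rceil$ and $\theta=\min\{\frac13,\xi/\beta\}$.
The case $k=1$ is trivial.
If $k>K$, then Lemma~\ref{lem:many} gives ratio $1+\xi$.
If $2\le k\le K$ and at most one load of $\sigma^*$ exceeds $1-\theta$, then Lemma~\ref{lem:few} does.

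Otherwise, two bins of $\sigma^*$ have loads above $1-\theta$ and together cost at least $2h-2\xi$.
Fill them with dummy items, apply Lemma~\ref{lem:gain}, and remove the dummies.
This gives $k+1$ bins of total cost at most $\OPT+1-\beta g+2\xi$, one of which has load at most $\frac23$.
Apply Lemma~\ref{lem:glue} with $\delta=\frac\theta{2(k+1)}$, and put the unused blocks in that bin.
The cost grows by at most $\xi$.
The glued instance has a constant number of items, so we can solve it exactly.
The resulting ratio is at most
\[
1+\frac{(1-\beta g)^++3\xi}{2h-2\xi},
\]
which tends to $\rho_\lambda$ as $\xi\to0$.
\end{proof}

\section{Lower bounds for GBP when $\beta$ is part of the input}

In this section we start from positive integers $u_1,\ldots,u_n\le T$ and a number $k$ of parts.
The {\em overflow} of a partition with part sums $U_1,\ldots,U_k$ is $\sum_j(U_j-T)^+$.
The associated GBP instance has sizes $s_i=Gu_i/T$.
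A packing with overflow $V$ consumes energy $\beta GV/T$.

\subsection{Constant ratios}

\begin{theorem}\label{thm:constant}
Fix a rational $G\in(0,1)$ and let $\beta$ be part of the input.
The following hold even if ratio $1+\epsilon$ is required only when $1+\epsilon\ge\rho$.
\begin{itemize}
\item[1.] Unless P$=$NP, ratio $1+\epsilon$ is not achievable in polynomial time for any fixed $\epsilon\in(0,\frac12)$.
\item[2.] Under ETH, the exponent $\lceil1/\epsilon\rceil-2$ in Theorem~\ref{thm:alg} cannot be replaced by $o(1/\epsilon)$.
\item[3.] Under SETH, for $\epsilon\in[\frac13,\frac12)$, this exponent, which equals $1$, cannot be replaced by a smaller constant.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\epsilon<1/k$ and $\beta=\frac{2T}{\epsilon\min\{G,1-G\}}$.
Then $\epsilon\ge\frac1{2h}$ and $\beta G/T\ge k+1$.
If some partition into $k$ parts has no overflow, then $\OPT\le k$.
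Otherwise, every packing has at least $k+1$ bins or energy at least $k+1$.
So ratio $1+\epsilon$ decides whether the integers fit into $k$ bins of capacity $T$, and $\beta=O(T)$ for fixed $\epsilon$.

The first statement follows from Partition, with $k=2$.
The second follows from the bound of~\cite{BDW26} quoted in Section~1.2, with $\epsilon=\frac1{k+1}$.
The third follows from~\cite{ABHS19}, since Subset Sum with $n$ numbers and target $T'$ reduces in the standard way to Partition with total $O(nT')$.
\end{proof}

Taking $k=2$, $\beta=3T+c$ and $G=3T/\beta$ shows in the same way that $\frac32$ remains optimal when $\beta(1-G)$ is any fixed rational $c\ge0$.
In the model of~\cite{GM26}, the bound $\rho$ is therefore not tight for any fixed $h>1$.

\subsection{Instances with large overflow}

The preceding reduction needs $\beta G\ge T$.
When $\beta G$ is a constant, a unit of overflow costs only $O(1/T)$.
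We therefore need instances whose minimum overflow is either zero or nearly as large as $T$.

We use the quasi-linear PCP theorem~\cite{Din07}, followed by the degree reduction of~\cite{PY91}.
They give constants $D\ge3$ and $\mu>0$ and a polynomial-time reduction with the following properties.
A 3-SAT formula with $M$ clauses is mapped to a 3-SAT formula $\varphi$ with $N\le M\log^{O(1)}M$ clauses, in which each variable occurs at most $D$ times.
If the original formula is satisfiable, then so is $\varphi$.
Otherwise, every assignment violates at least $\mu N$ clauses of $\varphi$.
Under ETH, the two cases cannot be distinguished in time $2^{O(N^{c})}$ for any $c<1$.

The construction below adapts known ingredients.
The graph is the usual gadget for graph balancing~\cite{EKS14}.
Anchor items and paired items appear in~\cite{CJZ14}.
Chains of unique sums that preserve a gap appear in~\cite{CTV21}, and the squared norm goes back to Behrend~\cite{Beh46}.
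We give a direct proof of the version that we need.
Fix an integer $d\ge1$. Hidden constants may depend on $d$, $D$ and $\mu$.

\paragraph{The graph.}
Let $H$ have a vertex of capacity $D$ for each literal, and a vertex of capacity $|C|-1$ for each clause $C$.
Join the two literals of each variable by a {\em variable edge} of weight $D$.
Join each clause to each of its literals by an edge of weight $1$.
The graph has $O(N)$ vertices and maximum degree at most $D+1$.
Identify its vertices with distinct points of $Z=\{0,\ldots,m-1\}^d$, where $m=O(N^{1/d})$.
Direct the edges arbitrarily, and split them greedily into at most $2D+1$ matchings, called {\em colors}.

For each color, extend the map from tails to heads to a permutation $\pi$ of $Z$.
Let $\ell=2d-1$ and $(c_1,\ldots,c_\ell)=(1,\ldots,d,\ldots,1)$.
As in Bene\v{s} networks~\cite{Ben65}, we can write $\pi=\pi_\ell\circ\cdots\circ\pi_1$, where each $\pi_j$ is a permutation that changes only coordinate $c_j$.
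This is trivial for $d=1$.
For $d>1$, form a bipartite multigraph whose vertices on each side are the lines parallel to the first axis, joining the line of $z$ to the line of $\pi(z)$ for every $z\in Z$.
It is $m$-regular, so it splits into perfect matchings numbered $0,\ldots,m-1$.
Let $\pi_1$ set the first coordinate of $z$ to the number of its matching.
Within each hyperplane with a fixed first coordinate, move the points recursively to their target lines.
Finally, let $\pi_\ell$ correct the first coordinate.

Replace each edge $e$ of $H$ by a path of {\em segments} $e_0,\ldots,e_\ell$, each with the weight of $e$.
The $\ell$ inner vertices, called {\em links}, have capacity equal to that weight.
Segment $e_j$ has {\em label} $z_j$, where $z_0$ is the tail of $e$ and $z_j=\pi_j(z_{j-1})$.
Thus $z_\ell$ is the head of $e$.
A segment is determined by its color, its index $j$ and its label.
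Call the subdivided graph $H'$.

\paragraph{The codes.}
The {\em signature} of $e_j$ is the vector consisting of
\begin{itemize}
\item the number $1$, and the $0/1$ indicator vector of the pair (color, $j$);
\item the label $z_j$ and its squared norm $\|z_j\|^2$;
\item the pair $(t,0)$ for even $j$ and $(0,t)$ for odd $j$, where $t$ is coordinate $c_{j+1}$ of $z_j$, and $t=0$ if $j=\ell$.
\end{itemize}
Read the signature as a mixed-radix integer $\code(e_j)$, with the initial $1$ most significant.
Each radix is one more than $D+1$ times the largest value of its coordinate, so adding at most $D+1$ codes causes no carry.
For a vertex $v$ of $H'$, let $\code(v)$ be the sum of the codes of its incident segments.
All codes are $O(m^{d+4})=O(N^{1+4/d})$.

\begin{lemma}\label{lem:unique}
If the codes of a multiset of segments sum to $\code(v)$, then the multiset consists exactly of the segments incident with $v$.
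\end{lemma}
\begin{proof}
By the leading digit, the multiset has at most $\deg v\le D+1$ members.
So there are no carries, and the signatures have the intended sum in every coordinate.
In particular, the pairs (color, index) are the intended ones, and it remains to check the labels.

If $v$ is a vertex of $H$, then the labels $y_i$ have mean $v$ and mean squared norm $\|v\|^2$.
Hence $\sum_i\|y_i-v\|^2=0$.

Let $v$ be the link between $e_{j-1}$ and $e_j$, and let $y,y'$ be the labels of the members with indices $j-1,j$.
The last pair of the signature shows that $y$ agrees with $z_{j-1}$ in coordinate $c_j$.
Since $y+y'=z_{j-1}+z_j$, the label $y'$ agrees with $z_j$ there.
In all other coordinates $z_{j-1}$ and $z_j$ coincide.
The argument with means, applied to those coordinates, gives $y=z_{j-1}$ and $y'=z_j$.
\end{proof}

\paragraph{The integers.}
Let $k=O(N)$ be the number of vertices of $H'$, and put
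\[
T=4\max\Big\{N,\ (D+1)\big(1+\max_v\code(v)\big)\Big\}=O(N^{1+4/d}).
\]
A segment $e_j$ of weight $w$ gives a {\em light} item $(D+1)\code(e_j)$ and a {\em heavy} item $(D+1)\code(e_j)+w$.
A vertex $v$ of capacity $\kappa_v$ gives an {\em anchor} $T-(D+1)\code(v)-\kappa_v\ge\frac34T$.
If the total is below $kT$, add unit items until it equals $kT$.
The construction takes polynomial time.

\begin{lemma}\label{lem:gap}
The integers have total at least $kT$, and
\begin{itemize}
\item[1.] if $\varphi$ is satisfiable, then some partition into $k$ parts has no overflow;
\item[2.] if every assignment violates at least $\mu N$ clauses, then every partition into $k$ parts has overflow $\Omega(N)$.
\end{itemize}
\end{lemma}
\begin{proof}
Given a satisfying assignment, give each variable edge to its false literal.
Give each other edge to its literal if that is true, and to its clause otherwise.
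No vertex receives more weight than its capacity.
For an edge given to $v$, put the heavy item of each segment with the anchor of its endpoint nearer to $v$, and the light item with the anchor of its other endpoint.
Every link receives one heavy item.
So all sums are at most $T$, and the unit items fill the remaining space.

For the second statement, take a partition with overflow $V$ and discard the unit items.
If two anchors share a part, then $V\ge T/2\ge N$.
So assume that each part has one anchor.
In the part of $v$, let the codes of the light and heavy items sum to $\code(v)+r_v$, and let the weights of the heavy items sum to $w_v$.
The sum of this part is
\[
T+(D+1)r_v+w_v-\kappa_v.
\]
Call $v$ {\em good} if $r_v=0$ and $w_v\le\kappa_v$, and {\em bad} otherwise.
As $\kappa_v\le D$, a bad vertex with $r_v\ge0$ has overflow at least $\max\{1,r_v\}$.
Also $\sum_vr_v=0$, because each segment has two items and two endpoints.
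Hence at most $\sum_vr_v^+\le V$ vertices have $r_v<0$, and at most $2V$ vertices are bad.

Call an edge of $H$ {\em intact} if all vertices on its path are good.
At most $2(D+1)V$ edges are not intact.
By Lemma~\ref{lem:unique}, the two items of each segment of an intact edge lie at the endpoints of that segment.
The path has $\ell+1$ heavy items, and each of its $\ell$ links holds at most one.
So an end of the edge holds one, and we give the edge to that end.
This respects all capacities.

Set a literal to false if it was given its variable edge, and set the remaining variables arbitrarily.
Consider a clause $C$ whose incident edges, and the variable edges of whose variables, are all intact.
Its capacity is $|C|-1$, so one of its edges was given to a literal.
That literal cannot also hold its variable edge, so it is true.
Each edge that is not intact affects at most $D$ clauses.
Therefore $\mu N\le2D(D+1)V$.
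\end{proof}

\subsection{The transition at $\beta G=1$}

\begin{theorem}\label{thm:transition}
Fix a rational $a>0$. Consider GBP with $\beta$ and $G$ in the input, restricted to $\beta G=a$ and $G\le\frac12$.
\begin{itemize}
\item[1.] If $a\le1$, then ratio $\rho$ is achievable in polynomial time.
\item[2.] If $a>1$, then ratio $\rho$ is achievable in time $2^{O(\beta\log^2\beta)}|I|^{O(1)}$.
\item[3.] If $a>1$ and ETH holds, then for all constants $C,\delta>0$, ratio $1+C/h$ is not achievable in time $2^{O(\beta^{1-\delta})}|I|^{O(1)}$.
This includes ratio $\rho$, and holds even when no item is larger than $G$.
\end{itemize}
The bounds in the last two statements also hold, for $\beta\ge2$, when $G\in(0,1)$ is fixed instead of $\beta G$.
\end{theorem}
\begin{proof}
If $a\le1$, then $hG=G+a(1-G)\ge a$, and Theorem~\ref{thm:cheap} applies with $\eta=\min\{\frac12,2a\}$.
If $a>1$, or if $G$ is fixed, then $W=O(1)$, $h=\Theta(\beta)$ and $R=O(\beta)$.
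Theorem~\ref{thm:alg} with $\epsilon=\frac1{2h}$ then gives the second statement.

For the third, assume $\delta<1$ and choose $d>5/\delta$.
Build the integers of Lemma~\ref{lem:gap} and set $\beta=\lceil N^{1+5/d}\rceil$.
Let $G$ be $a/\beta$ or its fixed value, and take the sizes $Gu_i/T\le G$.
For large $N$ these parameters are admissible, and $\beta G-1=\Omega(1)$.
If $\varphi$ is satisfiable, then $\OPT\le k$.
An algorithm with ratio $1+C/h$ then returns cost at most
\[
k+Ck/h=k+O(N^{-5/d}).
\]

Now suppose that every assignment violates at least $\mu N$ clauses, and consider a packing with $b$ bins.
If $b>k$, then its cost is at least $k+1$.
If $b<k$, then $S\ge kG$ gives cost at least $b+\beta G(k-b)\ge k+(\beta G-1)$.
If $b=k$, then Lemma~\ref{lem:gap} gives cost at least $k+\beta G\cdot\Omega(N)/T$.
In every case the cost is at least $k+\Omega(N^{-4/d})$.

So, for large $N$, the algorithm distinguishes the two kinds of formulas.
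Its running time is $2^{O(N^{c})}$ with $c=(1+5/d)(1-\delta)<1$, which contradicts ETH.
\end{proof}

\section{Conclusions}

For fixed $\beta$ and $G$, and assuming P$\ne$NP, the threshold for GBP is $\rho$.
When the parameters are in the input, with $G\le\frac12$ and $\beta G$ a positive constant, reaching $\rho$ takes polynomial time for $\beta G\le1$.
For $\beta G>1$ it takes time nearly exponential in $\beta$ under ETH.

Three questions remain.
The first is the threshold for item sizes bounded by $\lambda<\frac12$.
The second is the running time when $\beta G$ tends to $1$ from above as $\beta$ grows.
The third is to close the gap between the exponents $\beta^{1-\delta}$ and $\beta\log^2\beta$.

\end{document}
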